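\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hl}{\hat\lambda}
\newcommand{\Cor}{\mathcal{C}}

\title{Attainable demand functions for reinsurance\\ under partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask which demand functions for reinsurance can be produced by an unobservable, bounded claim intensity. The insurer has exponential utility, the claim size distribution is known, the treaty is proportional or excess-of-loss, and both premia follow the expected value principle applied to the filtered intensity. Demand is the share of expected losses that is optimally ceded, as a function of risk aversion and the two safety loadings. At zero interest rate we determine the uniform closure of these functions on every compact parameter set that avoids the insurer's break-even surface. Where the business is worth writing, the only restriction is a corridor defined by one integral inequality. Where it is not, there is no restriction. On the break-even surface, demand takes its full information value. The approximations can be made with finite-state hidden Markov chains whose loss processes are arbitrarily close in total variation to Cram\'er--Lundberg processes. In particular, demand can increase with the price of reinsurance and can fall below the full information demand. Both phenomena persist at positive interest rates.
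\end{abstract}

\noindent\textbf{\textit{Keywords:}} Optimal reinsurance, partial information, law of demand, filtering, backward stochastic differential equations.\\
\textbf{\textit{JEL Classification codes:}} G22, C61, D83.\\
\textbf{\textit{MSC Classification codes:}} 91G05, 93E20, 60G35, 60G55.

\section{Introduction}

This paper studies how much can be said about an insurer's demand for reinsurance when the claim intensity is hidden. Under full information the answer is simple. If utility is exponential and premia follow the expected value principle, the optimal treaty does not depend on the exogenous intensity process, and the insurer cedes less when the reinsurer's loading rises (see Brachetta and Ceci, 2019, for proportional treaties).

Liang and Bayraktar (2014) studied optimal reinsurance with a hidden finite-state Markov chain. Brachetta and Ceci (2020), the work closest to ours, allowed a general hidden Markov factor and let both premia follow the filter. They solved the problem by a backward stochastic differential equation (BSDE) and stated two qualitative properties: the retention increases with the reinsurer's loading, and it does not exceed the full information retention. Brachetta et al.\ (2024) extended the BSDE method to clustered claims. Further comparisons were obtained by B\"auerle and Leimcke (2021) for Bayesian learning with fixed premium rates, by Liang and Young (2023) for a diffusion model, and by Ceci and Cretarola (2024) for a contagion model, under a monotonicity condition on the value function. These works start from a risk model and derive properties of the strategy. To our knowledge the converse question has not been asked: \emph{as the hidden environment varies, which demand functions occur?}

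We answer it in the model of Brachetta and Ceci (2020), for a known claim size distribution, the expected value principle, proportional or excess-of-loss treaties, and zero interest rate. Let $p$ collect the risk aversion and the two loadings, and let $D(p)$ be the share of expected losses that is optimally ceded. The answer depends on a number $k(p)$, which is negative exactly when optimally reinsured Cram\'er--Lundberg business has a positive certainty equivalent.
\begin{itemize}
\item If $k(p)<0$, then $D(p)$ lies in a corridor around the full information demand. The corridor does not depend on the environment.
\item If $k(p)=0$, then $D(p)$ equals the full information demand.
\item If $k(p)>0$, we only have $0\le D(p)\le1$.
\end{itemize}
Our main result, Theorem \ref{thm:main}, shows that this list is complete away from break-even. On a compact set where $k\ne0$, every continuous function obeying these pointwise restrictions is a uniform limit of demand functions of finite-state hidden Markov chains. The chains can be chosen so that, with probability as close to one as we wish, the losses coincide with those of a Cram\'er--Lundberg model. The number of states and the intensities depend on the accuracy.

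Thus, away from break-even, demand has no general monotonicity property in any of the three parameters. In particular, the two qualitative statements recalled above need further assumptions; this does not affect the BSDE characterization. The reason is that a claim changes the forecast of future business, and the value of that business depends on the price of reinsurance. We show that this effect can reverse the law of demand even in the classical Poisson--gamma model.

The theorem has the form of the results of Sonnenschein (1973), Mantel (1974) and Debreu (1974) on market excess demand, but it concerns a single agent without wealth effects. The static Giffen phenomena of Hoy and Robson (1981) and Hau (2008) do rely on wealth effects. Our construction uses unlikely scenarios that dominate expected utility, an idea familiar from Weitzman (2009). The main task is to make each parameter value respond to its own scenario during almost all of the contract.

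Section \ref{sec:form} formulates the problem and Section \ref{sec:bsde} describes the optimal strategy. Section \ref{sec:corridor} derives the restrictions on demand, and Section \ref{sec:main} proves that there are no others. Section \ref{sec:prop} treats positive interest rates, comparative statics and the Poisson--gamma model. Two auxiliary proofs are in the Appendix.

\section{Problem formulation}\label{sec:form}

\subsection{Model formulation}

An \emph{environment} is a jointly measurable process $\{\lambda_t\}_{t\in[0,T]}$ with $0\le\lambda_t\le\Lambda$ for some constant $\Lambda$. The main example is $\lambda_t=\lambda(Y_t)$ for a Markov chain $Y$. An environment is \emph{simple} if it has finitely many paths, each a step function. Given $\lambda$, claims arrive according to a Poisson process $N$ with intensity $\lambda$. Claim sizes are independent copies of $Z>0$, independent of $(\lambda,N)$. We put $\mu=\E[Z]$ and assume that $\E[e^{\eta Z}]<\infty$ for $\eta<\bar\eta$, where $\bar\eta\in(0,\infty]$.

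Insurer and reinsurer observe only the filtration $\mathbb F$ generated by claim times and sizes. We write $\hl_t$ for the $\mathbb F$-predictable intensity of $N$.

We fix one of two families of treaties and index it by the share $x\in[0,1]$ of the expected claim that is ceded. The retained part of a claim $z$ is
\[
g(z,x)=(1-x)z,\qquad\text{or}\qquad g(z,x)=z\wedge u\quad\text{with }\ \E[(Z-u)^+]=\mu x,
\]
where $u\in[0,\operatorname{ess\,sup}Z]$. A strategy is an $\mathbb F$-predictable process $\{x_t\}$ with values in $[0,1]$. The insurance and reinsurance premium rates are
\begin{equation}\label{eq:premia}
c_t=(1+\theta_I)\mu\hl_t,\qquad q_t=(1+\theta)\mu x_t\hl_t .
\end{equation}

\subsection{Problem statement}

The wealth $X$ grows at rate $RX_t+c_t-q_t$ and drops by $g(z,x_t)$ at a claim of size $z$. The insurer minimizes $\E[e^{-\eta X_T}]$. Initial wealth is irrelevant, so we take $X_0=0$. \emph{Until Section \ref{sec:prop} the interest rate is $R=0$.} The parameters range over
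\[
\mathcal P=\{p=(\eta,\theta_I,\theta):\ 0<\eta<\bar\eta,\ 0<\theta_I<\theta\}.
\]

\begin{definition}
For an environment with $\E[N_T]>0$, the \emph{demand} is the ratio of expected ceded losses to expected total losses under the optimal strategy $x^*$:
\[
D(p)=\frac{1}{\E[N_T]}\,\E\Bigl[\int_0^T x^*_t\hl_t\,dt\Bigr].
\]
\end{definition}

Existence and essential uniqueness of $x^*$ are part of Proposition \ref{prop:V}. Put
\[
M(x)=\E[e^{\eta g(Z,x)}],\qquad b(x)=\eta\mu\,[1+\theta_I-(1+\theta)x],\qquad \kappa=1+b(0)>1,
\]
and
\begin{equation}\label{eq:H}
H_p(y)=\min_{x\in[0,1]}\{e^yM(x)-1-b(x)\},\qquad k(p)=H_p(0).
\end{equation}
We omit $p$ when no confusion can arise.

\begin{lemma}\label{lem:H}
The minimizer $d_p(y)$ in \eqref{eq:H} is unique, and $H$ and $d$ are continuous in $(p,y)$. The function $H_p$ is increasing and convex, and $H_p(y)\ge e^y-\kappa$. Moreover $d_p(-\infty)=0$, $d_p(+\infty)=1$, and $H_p=H_{p'}$ implies $p=p'$.
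\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{The BSDE along claim histories}\label{sec:bsde}

We write the BSDE of the problem as a system of differential equations indexed by the past claim times, as in Confortola et al.\ (2016). We include the argument because we need vanishing intensities and general terminal conditions.

Let $\Omega_t$ be the set of finite nondecreasing sequences $\omega$ in $[0,t]$. We write $|\omega|$ for the length and $\oplus$ for concatenation. Let $d\omega$ be Lebesgue measure on the sequences of each length, with unit mass at $\emptyset$. The history $N^t\in\Omega_t$ of claim times has density
\[
\rho_t(\omega)=\E\Bigl[e^{-\int_0^t\lambda_sds}\prod_{s\in\omega}\lambda_s\Bigr].
\]
By Bayes' formula, $\hl_t=\hl(t,N^{t-})$, where $\hl(t,\omega)=\rho_t(\omega\oplus t)/\rho_t(\omega)\le\Lambda$ and $0/0=0$. A measurable function of $\omega$, or of $(t,\omega)$, is \emph{tame} if it is bounded by $C^{1+|\omega|}$ for some $C$. Tame functions are integrable, since $\int_{\Omega_t}C^{|\omega|}d\omega=e^{Ct}$.

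\begin{prop}\label{prop:V}
For every tame $\xi>0$ on $\Omega_T$, the equation
\begin{equation}\label{eq:V}
V(t,\omega)=\xi(\omega)+\int_t^T\hl(s,\omega)\min_{x}\bigl\{M(x)V(s,\omega\oplus s)-(1+b(x))V(s,\omega)\bigr\}ds
\end{equation}
has a unique tame solution. It is positive and satisfies
\begin{equation}\label{eq:log}
-\partial_t\log V=\hl\,H(\Gamma),\qquad \Gamma(t,\omega)=\log\frac{V(t,\omega\oplus t)}{V(t,\omega)} .
\end{equation}
It is increasing and positively homogeneous in $\xi$. It lies above every positive tame subsolution and below every positive tame supersolution of \eqref{eq:log} with terminal condition $\xi$.

For $\xi=1$, the minimum of $\E[e^{-\eta X_T}]$ is $v(p):=V(0,\emptyset)$. A strategy is optimal if and only if $x_t=d_p(\Gamma_t)$ for $\hl_t\,dt\,d\Prob$-almost every point, where $\Gamma_t=\Gamma(t,N^{t-})$.
\end{prop}

\begin{proof}
The integrand in \eqref{eq:V} is Lipschitz in $V$ for each weighted norm $\sup|V|/C^{1+|\omega|}$. Picard iteration gives existence and uniqueness.

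Fix $t\le t'$ and $\omega\in\Omega_t$. Let $S_s=\exp(-\int_t^s\hl(r,\omega)dr)$ be the conditional probability of no claim in $(t,s]$. Variation of constants gives the first-claim formula
\begin{equation}\label{eq:first}
V(t,\omega)=\min_{x(\cdot)}\Bigl\{\int_t^{t'}M(x_s)V(s,\omega\oplus s)\,e^{-\int_t^sb(x)\hl}\,(-dS_s)+e^{-\int_t^{t'}b(x)\hl}\,S_{t'}V(t',\omega)\Bigr\}.
\end{equation}
We iterate it with $t'=T$. By tameness the remainder after $j$ steps is $O(C^j/j!)$, and so
\begin{equation}\label{eq:rep}
V(t,\omega)=\min_x\int\xi(\omega\oplus\omega')\,e^{-\int_t^T(1+b(x_s))\hl_sds}\prod_{s\in\omega'}\hl_sM(x_s)\;d\omega' .
\end{equation}
Here $\omega'$ ranges over sequences in $(t,T]$, $x$ ranges over measurable functions of time and past claim times, and $x_s,\hl_s$ are evaluated along $\omega\oplus\omega'$. Positivity, monotonicity, homogeneity and \eqref{eq:log} follow. The same iteration bounds a subsolution above by the integral in \eqref{eq:rep} for every $x$. It bounds a supersolution below by that integral for its own minimizing $x$. This proves the comparison.

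Let $\xi=1$. For any strategy, $e^{-\eta X_t}V(t,N^t)$ has drift
\[
e^{-\eta X_t}V(t,N^t)\,\hl_t\,\bigl[e^{\Gamma_t}M(x_t)-1-b(x_t)-H(\Gamma_t)\bigr]\ge0 .
\]
The process is dominated by the integrable variable $C^{1+N_T}\exp(\eta\sum_{j\le N_T}Z_j)$. It is therefore a submartingale, and it is a martingale exactly when the drift vanishes.
\end{proof}

We call $v$ the \emph{value} of the environment. For $\xi=1$, equation \eqref{eq:log} is the BSDE
\begin{equation}\label{eq:bsde}
\log V(t,N^t)=\int_t^T\hl_sH(\Gamma_s)\,ds-\int_t^T\Gamma_s\,dN_s .
\end{equation}

\begin{remark}\label{rem:basic}
Let $\xi=1$. Comparison with the functions $1$ and $e^{k\Lambda(T-t)}$ shows that $V$ lies between them. By \eqref{eq:rep}, if $\rho_t(\omega)>0$, then $V(t,\omega)$ depends only on the conditional law of the future of $\lambda$. Hence values multiply when independent environments are placed one after another. Values and demands are also invariant under deterministic piecewise linear changes of time, so we may build environments on intervals of any length.
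\end{remark}

\begin{remark}[Full information]
For deterministic $\lambda$ we have $V=\exp(k\int_t^T\lambda_sds)$ and $\Gamma=0$. Conditioning on the path of $\lambda$, we see that the constant share $d_p(0)$ is optimal whenever $\lambda$ is observed and replaces $\hl$ in \eqref{eq:premia}. In the Cram\'er--Lundberg model the certainty equivalent is $-k\lambda T/\eta$. We therefore call $\{k=0\}$ the \emph{break-even surface}.
\end{remark}

\begin{lemma}[Stability]\label{lem:stab}
Let $\lambda^r,\lambda$ be environments on $[0,T]$ with a common bound and $\E\int_0^T|\lambda^r_t-\lambda_t|dt\to0$. Let $p_r\to p$ in $\mathcal P$, and let $\xi_r,\xi>0$ be uniformly tame with $\xi_r\to\xi$ a.e. Then $V_r(0,\emptyset)\to V(0,\emptyset)$. Moreover,
\[
V_r(t,\omega)\to V(t,\omega),\qquad V_r(t,\omega\oplus t)\to V(t,\omega\oplus t)
\]
in measure with respect to $\rho_t(\omega\oplus t)\,d\omega\,dt$. If $\xi_r=\xi=1$ and $\E[N_T]>0$, then $D_r(p_r)\to D(p)$.
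\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

In particular, $v$ and $D$ are continuous on $\mathcal P$, and $D_r\to D$ uniformly on compact sets.

\section{Restrictions on the demand}\label{sec:corridor}

\begin{definition}
The \emph{corridor} at $p$ is
\[
\Cor(p)=\begin{cases}
\bigl\{\int d_p(y)\,\nu(dy):\ \int(H_p(y)-y)\,\nu(dy)\le0\bigr\}&\text{if }k(p)<0,\\[2pt]
\{d_p(0)\}&\text{if }k(p)=0,\\[2pt]
[0,1]&\text{if }k(p)>0,
\end{cases}
\]
where $\nu$ ranges over the probability measures on $\mathbb R$.
\end{definition}

By Lemma \ref{lem:H}, $H_p(y)-y\to\infty$ as $|y|\to\infty$. The admissible measures thus form a convex, weakly compact set, and $\Cor(p)$ is a compact interval containing $d_p(0)$.

\begin{prop}\label{prop:nec}
Every demand function satisfies $D(p)\in\Cor(p)$ for all $p\in\mathcal P$.
\end{prop}
\begin{proof}
There is nothing to prove if $k>0$. If $k=0$, then $V=1$ by Remark \ref{rem:basic}, so $\Gamma=0$. Let $k<0$, and let $\nu$ be the law of $\Gamma_t$ under the probability measure $\hl_t\,dt\,d\Prob/\E[N_T]$. Then $D(p)=\int d_p\,d\nu$. By Remark \ref{rem:basic}, $\Gamma$ is bounded and $v\le1$. Taking expectations in \eqref{eq:bsde} at $t=0$ gives
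\[
\E[N_T]\int(H_p(y)-y)\,\nu(dy)=\log v(p)\le0. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:room}
Suppose that $k(p)<0$ and $0<d_p(0)<1$. For each $y$ and all small $\varepsilon$, the measure with mass $1-\varepsilon$ at $0$ and $\varepsilon$ at $y$ satisfies the constraint strictly. Taking $y$ large, of either sign, we find an open interval around $d_p(0)$ that is contained in $\Cor(p')$ for all $p'$ near $p$.
\end{remark}

\begin{example}
Let $Z=1$, so that $M(x)=e^{\eta(1-x)}$ for both families of treaties. With $x=d_p(y)$ and $w=y+\eta(1-x)$ we have
\[
H_p(y)-y=e^w-1-w+\eta(\theta x-\theta_I).
\]
The first order condition gives $w\ge\log(1+\theta)$ whenever $x>0$. Hence
\[
H_p(y)-y\ge x\,[\eta\theta+\theta-\log(1+\theta)]-\eta\theta_I .
\]
Equality holds at $y=-\eta$, where $x=0$, and at $y=\log(1+\theta)$, where $x=1$. For $k(p)<0$ it follows that
\[
\Cor(p)=\Bigl[0,\ \frac{\eta\theta_I}{\eta\theta+\theta-\log(1+\theta)}\Bigr].
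\]
\end{example}

\section{The attainable demand functions}\label{sec:main}

In this section $K\subset\{p\in\mathcal P:k(p)\ne0\}$ is compact. We write $K_\pm=K\cap\{\pm k>0\}$ and $k_0=\min_K|k|$.

\subsection{Preliminary results}

We first find a mixture of scenarios in which each parameter value gives almost all the weight to scenarios of its own.

\begin{lemma}\label{lem:sep}
The values of simple $\{0,1\}$-valued environments separate the points of $K$.
\end{lemma}
\begin{proof}
Suppose that all these values agree at $p$ and $p'$. A constant intensity gives $k(p)=k(p')=:k\ne0$. Fix $a,h>0$. Let $\lambda$ be the indicator of $[0,a]$ with probability $\delta$, and the indicator of $(a,a+h]$ otherwise.

The number $V(a,\emptyset)$ is itself the value of a simple $\{0,1\}$-valued environment, so it is the same at $p$ and $p'$. It tends to $e^{kh}$ as $\delta\to0$, by Lemma \ref{lem:stab}. For $t\le a$, a claim at $t$ reveals the path and leaves the value $e^{k(a-t)}$. Also $\hl(t,\emptyset)=\delta e^{-t}/(1-\delta+\delta e^{-t})$. By \eqref{eq:first}, $V(t,\emptyset)\to e^{kh}$ uniformly on $[0,a]$. Thus \eqref{eq:log} yields
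\[
\lim_{\delta\to0}\frac1\delta\log\frac{V(0,\emptyset)}{V(a,\emptyset)}=e^{-a}\int_0^ae^sH(k(s-h))\,ds .
\]
The integral is therefore the same for $H_p$ and $H_{p'}$. Differentiating in $a$ gives $H_p(k(a-h))=H_{p'}(k(a-h))$ for all $a,h>0$. Hence $H_p=H_{p'}$, and $p=p'$ by Lemma \ref{lem:H}.
\end{proof}

\begin{lemma}\label{lem:loc}
For each $r\ge1$ there are finitely many points $p_j\in K$, weights $w_j>0$ with sum one, and simple $\{0,1\}$-valued environments $\mathcal E_j$ of a common length, whose values $v_j$ satisfy
\[
\sum_{j:\,|p_j-p|\ge1/r}w_jv_j(p)\le\frac1r\sum_jw_jv_j(p)\qquad\forall p\in K.
\]
\end{lemma}
\begin{proof}
We use Laplace's method. By Lemma \ref{lem:sep} and compactness, there are $\tau>0$ and finitely many environments of the stated kind whose vector $F=(F_l)$ of logarithmic values satisfies $|F(p)-F(p')|\ge2\tau$ whenever $p,p'\in K$ and $|p-p'|\ge1/r$. Choose the $p_j$ so that the points $F(p_j)$ form a $\tau$-net of $F(K)$, and let $A>\max_K|F|$.

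For $s>0$, let $\mathcal E_j$ consist of $\lceil s(F_l(p_j)+A)\rceil$ independent copies of the $l$-th environment, for every $l$, placed one after another. Pad with zero intensity to obtain a common length. Take $w_j$ proportional to $\exp(-s|F(p_j)|^2/2)$. Since values multiply,
\[
\log\bigl(w_jv_j(p)\bigr)=C_s(p)-\frac s2|F(p)-F(p_j)|^2+O(1).
\]
Here $C_s(p)$ does not depend on $j$, and the error is bounded uniformly in $s,j,p$. The middle term is at most $-2s\tau^2$ if $|p_j-p|\ge1/r$, and it is at least $-s\tau^2/2$ for some $j$. It suffices to take $s$ large.
\end{proof}

Next we choose the values that $\Gamma$ should take.

\begin{lemma}\label{lem:prof}
Let $f$ be continuous on $K$ with $f(p)\in\Cor(p)$, and let $\varepsilon>0$. There are $c_0>0$ and uniformly bounded step functions $\gamma_p$, $p\in K$, of period one, such that:
\begin{enumerate}
\item[(i)] for each $p$, we have $\gamma_{p'}(t)\to\gamma_p(t)$ as $p'\to p$, except at finitely many $t$ in each period;
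\item[(ii)] $\bigl|\int_0^1d_p(\gamma_p(t))dt-f(p)\bigr|\le\varepsilon$ on $K$;
\item[(iii)] $\int_0^1[H_p(\gamma_p(t))-\gamma_p(t)]dt\le-c_0$ on $K_-$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $p$ there is a finitely supported probability measure $\nu$ with $|\int d_p\,d\nu-f(p)|<\varepsilon$ and, if $p\in K_-$, with $\int(H_p(y)-y)\nu(dy)<0$. On $K_+$ a point mass suffices. On $K_-$ we take a measure representing $f(p)$, mix in a small mass at $0$ to make the constraint strict, and then truncate and discretize.

The strict inequalities persist near $p$. A finite partition of unity on each of $K_\pm$ gives measures $\nu_p$ satisfying them, carried by a fixed set $\{y_1,\dots,y_J\}$ and with masses continuous in $p$. Let $\gamma_p$ take the values $y_1,\dots,y_J$ on consecutive intervals of lengths $\nu_p(\{y_1\}),\dots,\nu_p(\{y_J\})$. Compactness gives $c_0$.
\end{proof}

For these functions, put
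\[
B_p(t,\omega)=\exp\Bigl(\sum_{s\in\omega}\gamma_p(s)-\int_0^tH_p(\gamma_p(s))\,ds\Bigr).
\]
This solves \eqref{eq:log} for $\lambda\equiv1$, with $\Gamma=\gamma_p$. We need to control the effect of adding a constant to its terminal value.

\begin{lemma}\label{lem:block}
There is $\beta\in(0,1]$ with the following property. Let $m>0$, $p\in K_-$, $\alpha\ge0$ and $z>0$. The solution $W$ of \eqref{eq:V} on $[0,m]$ with $\lambda\equiv1$ and $\xi=\alpha B_p(m,\cdot)+z$ satisfies
\[
W(t,\omega)^\beta\le\bigl(\alpha B_p(t,\omega)\bigr)^\beta+\bigl(ze^{-k_0(m-t)/2}\bigr)^\beta .
\]
\end{lemma}
\begin{proof}
Write the right side as $\overline W^\beta$, and let $a\in[0,1]$ be the share of its second term. Since $\beta\le1$, we have $\overline W(m,\cdot)\ge\xi$. With $\gamma=\gamma_p(t)$,
\[
-\partial_t\log\overline W=(1-a)H(\gamma)-ak_0/2 .
\]
The jump of $\log\overline W$ at a claim lies between $0$ and $\gamma$, and it equals
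\[
\overline\Gamma=\gamma+\beta^{-1}\log\bigl(1+a(e^{-\beta\gamma}-1)\bigr)\le(1-a)\gamma+C\beta a .
\]
The functions $H_p$ are increasing, convex and uniformly Lipschitz on bounded sets. Hence
\[
H(\overline\Gamma)\le(1-a)H(\gamma)+ak+C'\beta a,
\]
where $C'$ depends only on $K$ and the bound on $\gamma$. Since $k\le-k_0$, the function $\overline W$ is a supersolution as soon as $C'\beta\le k_0/2$.
\end{proof}

\subsection{The characterization theorem}

\begin{theorem}\label{thm:main}
Consider the model of Section \ref{sec:form} with $R=0$. Let $K\subset\{p\in\mathcal P:k(p)\neq0\}$ be compact and let $f:K\to\mathbb R$ be continuous. The following are equivalent.
\begin{enumerate}
\item[(a)] $f(p)\in\Cor(p)$ for every $p\in K$.
\item[(b)] $f$ is a uniform limit on $K$ of demand functions.
\item[(c)] For every $\varepsilon>0$ there are an irreducible, time-homogeneous, finite-state Markov chain $Y$ with known initial state, a function $\lambda(\cdot)>0$ and a constant $\bar\lambda\ge1/T$ such that the environment $\lambda(Y_t)$ satisfies
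\[
\sup_{p\in K}|D(p)-f(p)|<\varepsilon,\qquad \E\int_0^T|\lambda(Y_t)-\bar\lambda|\,dt<\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a) by Proposition \ref{prop:nec}. Assume (a), fix $\varepsilon>0$, and take $\gamma_p$ and $\beta$ from Lemmas \ref{lem:prof} and \ref{lem:block}.

We will divide time into long blocks. In each block there is a small chance that the intensity is $e^{\gamma_{p_j}}$ instead of $1$, and that scenario $\mathcal E_j$ follows. For the insurer with parameter $p$, the scenarios with $p_j$ near $p$ will dominate the value. A claim at time $t$ multiplies their odds by about $e^{\gamma_p(t)}$, and this will give $\Gamma\approx\gamma_p$.

\medskip\noindent\emph{Step 1: the block length.}
Let $\bar b$ bound $|b(x)|$ on $K\times[0,1]$, and let $\bar\gamma$ bound all $|\gamma_p|$. Put
\[
C_1=\max_K2^{\kappa-1}M(0),\qquad C_2=2^{1+1/\beta},\qquad C_3=2C_1C_2,\qquad \chi(y)=\beta^{-1}\log\bigl(1+(C_3/y)^\beta\bigr).
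\]
Choose $\varepsilon'>0$ such that $|d_p(y)-d_p(y')|\le\varepsilon$ whenever $p\in K$, $|y'|\le\bar\gamma$ and $|y-y'|\le2\varepsilon'$.

Under a unit rate Poisson process and for $p\in K_-$, the variable $\log B_p(t,N^t)$ has mean at least $c_0t-C$, by Lemma \ref{lem:prof}(iii), and variance at most $\bar\gamma^2t$. Chebyshev's inequality gives $t_*$ such that
\begin{equation}\label{eq:cheb}
\Prob\bigl[2\chi\bigl(e^{-\bar\gamma}B_p(t,N^t)\bigr)>\varepsilon'\bigr]\le\varepsilon\qquad\forall t\ge t_*,\ p\in K_- .
\end{equation}
Fix an integer $m\ge1$ with
\begin{equation}\label{eq:m}
m\ge(t_*+1)/\varepsilon,\qquad C_3\,e^{-k_0m/2}\le e^{-1}.
\end{equation}
For $\omega\in\Omega_m$, the likelihood ratio of the intensity $e^{\gamma_p}$ against the intensity $1$ is
\[
L_p(\omega)=\varphi(p)B_p(m,\omega),\qquad \varphi(p)=\exp\int_0^m\bigl[H_p(\gamma_p)-e^{\gamma_p}+1\bigr]dt .
\]
The function $\varphi$ is continuous and positive, and the $L_p$ are uniformly tame.

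\medskip\noindent\emph{Step 2: the environment.}
For each integer $r$, take $(p_j,w_j,\mathcal E_j)$ from Lemma \ref{lem:loc} and put $\bar v=\sum_jw_jv_j$. Choose $\delta>0$ so that $\log(1/\delta)$ exceeds $r$, $\max_K1/\bar v$, and the length of the $\mathcal E_j$. Let $n=\lceil\delta^{-1/3}\rceil$. Limits below are taken as $r\to\infty$. A generic constant $C$ may depend on $m$, but not on $r$, on $p$, or on the round $i$.

The time axis consists of $n$ \emph{rounds} followed by a \emph{closing period} of the same length as the $\mathcal E_j$. Round $i$ consists of a \emph{block} of length $m$ followed by disjoint \emph{slots}. For each $j$ there is a short slot of length $1$ and a long slot of length $\ell_i\ge1$. Within a block or a slot, time is measured from its beginning.

The environment starts in the \emph{normal} state, whose intensity $\lambda^\circ$ is $1$ in the blocks and $0$ elsewhere. If it is normal at the start of round $i$, an independent draw either keeps it normal or makes it \emph{depart} to one of the slots of that round. The odds against staying normal are $\delta w_j$ for the short slot $j$, and $\delta w_j/\ell_i$ for the long slot $j$. After a departure to a slot with index $j$, the intensity is:
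\begin{itemize}
\item $e^{\gamma_{p_j}(t)}$ in the block of round $i$;
\item $1$ in the chosen slot;
\item an independent copy of $\mathcal E_j$ in the closing period;
\item $0$ at all other remaining times.
\end{itemize}
This environment is simple and bounded by $\Lambda=e^{\bar\gamma}$.

It remains to choose the $\ell_i$. Define
\[
\sigma_p(\ell)=\int_0^\ell e^{-t+k(p)(\ell-t)}dt,\qquad A_i(p)=\delta\,\bar v(p)\,\varphi(p)\Bigl(\sigma_p(1)+\frac{\sigma_p(\ell_i)}{\ell_i}\Bigr).
\]
As $\ell\to\infty$, the ratio $\sigma_p(\ell)/\ell$ tends uniformly to $0$ on $K_-$ and to $\infty$ on $K_+$. Let $T_i$ be the time that remains after round $i$. It depends only on $\ell_{i+1},\dots,\ell_n$. We can therefore choose $\ell_n,\dots,\ell_1$ in this order so that
\begin{equation}\label{eq:ell}
\sigma_p(\ell_i)/\ell_i\le\sigma_p(1)\ \text{ on }K_-,\qquad e^{k(p)\Lambda T_i}\le\delta A_i(p)\ \text{ on }K_+ .
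\end{equation}
On $K_-$ this gives
\begin{equation}\label{eq:A}
A_{i+1}\le2A_i,\qquad 1/A_i\le C\delta^{-1}\log(1/\delta).
\end{equation}

Let $V_i$ be the solution of \eqref{eq:V}, with $\xi=1$, for the environment that starts normal at round $i$, just before the draw. Put $z_i=V_i(0,\emptyset)/A_i$.

\medskip\noindent\emph{Step 3: the value at the end of a block.}
Start normal at round $i$, and let $\omega\in\Omega_m$ be the claims in its block. Bayes' formula multiplies the odds of a departure with index $j$ by $L_{p_j}(\omega)$. The total posterior odds $Q(\omega)$ of departure thus satisfy $Q(\omega)\le\delta C^{1+|\omega|}$.

We apply \eqref{eq:first} over the slots of round $i$. The probability of no claim there is at least $1/(1+Q)$, so $\int\hl\le\log(1+Q)$ before the first claim. A first claim at time $t$ of a slot with index $j$ and length $\ell$ reveals the departure, and leaves the value $e^{k(\ell-t)}v_j$. Its density is $e^{-t}/(1+Q)$ times the posterior odds of that departure. Therefore
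\[
\int V_i(s,\omega\oplus s)(-dS_s)=\frac{A_i\Psi(\omega)}{1+Q},\qquad
\Psi(\omega)=\frac1{\varphi(p)}\sum_j\frac{w_jv_j(p)}{\bar v(p)}L_{p_j}(\omega).
\]
Let $U(\omega)$ be the value at the end of the round if the slots contain no claim. Using $M\ge1$ for the lower bound and $x\equiv1$ for the upper bound, we get
\begin{equation}\label{eq:sandwich}
(1+Q)^{-1-\bar b}\,\Psi\le\frac{V_i(m,\cdot)}{A_i}\le(1+Q)^{\bar b}\Bigl(\Psi+\frac U{A_i}\Bigr).
\end{equation}
The functions $\Psi$ and $(1+Q)^{\bar b}$ are uniformly tame, and $Q\to0$ pointwise. By Lemmas \ref{lem:loc} and \ref{lem:prof}(i), along any sequence of parameters in $K$ converging to $p$,
\begin{equation}\label{eq:Psi}
\Psi\to B_p(m,\cdot)\quad\text{a.e.}
\end{equation}

We now bound $U$. On $K_+$, Remark \ref{rem:basic} and \eqref{eq:ell} give
\begin{equation}\label{eq:Uplus}
U/A_i\le\delta .
\end{equation}

Let $p\in K_-$ and $i\le n-\log(1/\delta)$. All values are now at most one. For a normal start at round $i+1$, let $S_t$ be the probability of no claim up to $t$, and let $V^+_t$ be the value after a first claim at $t$. Let $t_c$ be the start of the closing period. Since $M\ge1$ and $b\le\kappa-1$, formula \eqref{eq:first} gives
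\[
V_{i+1}(0,\emptyset)\ge\int^{t_c}V_t^+S_t^{\kappa-1}(-dS_t).
\]
Splitting according to the round of departure, we also have
\[
S_{t_c}\le e^{-m(n-i)}+2\delta\sum_{l\ge0}e^{-ml}\le5\delta .
\]
In the situation defining $U$, a departure in round $i$ still has some odds $Q'\le Q$. Such a departure produces no further claim before $t_c$. Hence the probability of no claim becomes $(S_t+Q')/(1+Q')$, while $V^+_t$ is unchanged. Taking $x\equiv0$ in \eqref{eq:first}, we obtain
\begin{align*}
U&\le M(0)\int^{t_c}V^+_t(S_t+Q)^{\kappa-1}(-dS_t)+(S_{t_c}+Q)^\kappa\\
&\le C_1V_{i+1}(0,\emptyset)+C_1Q^\kappa+(5\delta+Q)^\kappa .
\end{align*}
For the second line, split the integral into $\{S_t\ge Q\}$ and $\{S_t<Q\}$. Since $\min_K\kappa>1$, it follows from \eqref{eq:A} that
\begin{equation}\label{eq:Uminus}
U(\omega)/A_i\le2C_1z_{i+1}+o(1)\,C^{1+|\omega|},
\end{equation}
uniformly in these $p$ and $i$.

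\medskip\noindent\emph{Step 4: later rounds do not accumulate.}
We claim that for large $r$,
\begin{equation}\label{eq:rec}
z_i\le\max(C_2,\ z_{i+1}/e)\qquad\forall p\in K_-,\ i\le n-\log(1/\delta).
\end{equation}
Otherwise there are violations along a sequence $r\to\infty$. Put $\hat z=\max(1,z_{i+1})$. Passing to a subsequence, we may assume that the parameters converge to some $p\in K_-$ and that $1/\hat z\to\alpha\in[0,1]$.

By \eqref{eq:sandwich}, \eqref{eq:Psi} and \eqref{eq:Uminus}, $V_i(m,\cdot)/(A_i\hat z)$ is bounded above by uniformly tame functions converging a.e.\ to $\alpha B_p(m,\cdot)+2C_1$. On the block, $V_i$ solves \eqref{eq:V} with terminal condition $V_i(m,\cdot)$. The intensity there is bounded by $\Lambda$ and is identically $1$ with probability at least $1-2\delta$. Comparison, Lemmas \ref{lem:stab} and \ref{lem:block}, and \eqref{eq:m} give
\[
\limsup\frac{z_i}{\hat z}\le2^{1/\beta}\max\bigl(\alpha,\,2C_1e^{-k_0m/2}\bigr)\le\frac12\max(C_2\alpha,\,e^{-1}).
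\]
But the violations imply $\liminf z_i/\hat z\ge\max(C_2\alpha,e^{-1})$. This proves \eqref{eq:rec}.

For large $r$, \eqref{eq:A} gives $z_i\le\delta^{-2}$ on $K_-$ for every $i$. Call round $i$ \emph{good} if $i\le n-4\log(1/\delta)$. Iterating \eqref{eq:rec}, we find that $z_{i+1}\le C_2$ on $K_-$ for all good $i$. The proportion of good rounds tends to one.

\medskip\noindent\emph{Step 5: the demand.}
Consider any sequence of good rounds $i$ and of parameters converging to $p\in K$. Let $\Gamma^i$ be associated with $V_i$ as in \eqref{eq:log}. By Steps 3 and 4, on the block $V_i/A_i$ lies between two solutions of \eqref{eq:V} with uniformly tame terminal conditions. The lower terminal condition converges a.e.\ to $B_p(m,\cdot)$. The upper one converges a.e.\ to $B_p(m,\cdot)$ if $p\in K_+$, and to $B_p(m,\cdot)+C_3$ if $p\in K_-$.

Apply Lemma \ref{lem:stab} at $(t,\omega)$ and at $(t,\omega\oplus t)$. If $p\in K_+$, it gives $\Gamma^i\to\gamma_p$. If $p\in K_-$, together with Lemma \ref{lem:block} it gives
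\[
|\Gamma^i(t,\omega)-\gamma_p(t)|\le2\chi\bigl(e^{-\bar\gamma}B_p(t,\omega)\bigr)+o(1).
\]
Both limits hold in measure, with respect to $dt$ times the unit Poisson law.

Now consider the whole environment, and let $\E^\circ$ denote expectation given that no departure ever occurs. Under $\E^\circ$ the claims in each block form a unit Poisson process. A claim in block $i$ rules out every earlier departure. After that claim, $\Gamma$ therefore coincides with $\Gamma^i$ on the block. The expected time in the block before that claim is at most one. Using \eqref{eq:cheb}, Lemma \ref{lem:prof}(ii) and \eqref{eq:m}, we conclude by compactness of $K$ that
\begin{equation}\label{eq:good}
\limsup_{r\to\infty}\ \sup_{p\in K,\ i\text{ good}}\Bigl|\frac1m\E^\circ\int_{\text{block }i}d_p(\Gamma_t)\,dt-f(p)\Bigr|\le\frac{t_*+1}m+3\varepsilon\le4\varepsilon .
\end{equation}

A departure has probability at most $2n\delta$. The length $\ell_i$ of a long slot is offset by the factor $1/\ell_i$ in its odds. Hence
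\begin{equation}\label{eq:L1}
\E\int|\lambda_t-\lambda^\circ_t|\,dt\le Cn\delta\,\bigl(n+\log(1/\delta)\bigr)\to0 .
\end{equation}
Thus $\E[N_T]=nm+o(1)$. Since $\Gamma$ is $\mathbb F$-predictable, $0\le d_p\le1$ and $n^2\delta\to0$, we also have
\[
\E\int d_p(\Gamma_t)\hl_t\,dt=\E\int d_p(\Gamma_t)\lambda_t\,dt=\E^\circ\int d_p(\Gamma_t)\lambda_t^\circ\,dt+o(1)
\]
uniformly on $K$. With \eqref{eq:good}, this gives $\sup_K|D-f|<5\varepsilon$ for large $r$.

\medskip\noindent\emph{Step 6: passage to a Markov chain.}
Fix such an $r$, large enough that the left side of \eqref{eq:L1} is less than $\varepsilon$. Change time so that the blocks have equal lengths adding up to $T-h$, and all other periods add up to $h$. This changes neither $D$ nor the left side of \eqref{eq:L1}. With $\bar\lambda=nm/(T-h)$ we have $\int_0^T|\lambda_t^\circ-\bar\lambda|dt=h\bar\lambda$, which is less than $\varepsilon$ for small $h$.

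Let $\lambda^{(a)}$ be the finitely many paths of the resulting environment, with probabilities $\pi_a>0$. We replace time by an Erlang clock. For an integer $l$, consider the chain with states $*$ and $(a,j)$, $1\le j\le l^2$, in which every state is left at rate $l$. It starts at $*$, moves to $(a,1)$ with probability $\pi_a$, runs through $(a,2),\dots,(a,l^2)$, and returns to $*$. This chain is irreducible. Set
\[
\lambda(*)=1/l,\qquad\lambda(a,j)=\lambda^{(a)}\bigl((j/l)\wedge T\bigr)+1/l .
\]
Couple the first choice of $a$ with the path of the simple environment. The number of jumps up to $t$, divided by $l$, tends to $t$ in probability. Hence $\E\int_0^T|\lambda(Y_t)-\lambda_t|dt\to0$ as $l\to\infty$, with a common bound on the intensities. Lemma \ref{lem:stab} now gives (c), with $5\varepsilon$ in place of $\varepsilon$.
\end{proof}

\begin{remark}
Realize the arrivals in (c), and those of rate $\bar\lambda$, by thinning the same Poisson random measure. The loss process then coincides on $[0,T]$ with a Cram\'er--Lundberg process with probability greater than $1-\varepsilon$. Thus two models can be almost indistinguishable from the claims data while their demands differ by as much as the corridor allows.
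\end{remark}

\section{Some properties of the demand for reinsurance}\label{sec:prop}

\subsection{Positive interest rates}

The approximation result extends to positive interest rates. Here $k$, $d$ and $\Cor$ keep their previous definitions.

\begin{corollary}\label{cor:R}
Let $R\ge0$. Let $K\subset\{k\ne0\}$ be compact with $\eta e^{RT}<\bar\eta$ on $K$, and let $f$ be continuous with $f(p)\in\Cor(p)$. Then $f$ is a uniform limit on $K$ of demand functions, at interest rate $R$, of finite-state Markov chains with known initial state and positive intensities.
\end{corollary}
\begin{proof}
Compounding all cash flows to time $T$ turns the problem into one without interest, in which $M$ and $b$ are evaluated at $\eta_t=\eta e^{R(T-t)}$. The proofs of Proposition \ref{prop:V} and Lemma \ref{lem:stab} apply unchanged to continuous parameter paths, with uniform convergence of paths in place of $p_r\to p$.

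Take a simple environment on $[0,T]$ whose zero interest demand approximates $f$. Compress it linearly into $[T-h,T]$, with zero intensity before. Its demand at rate $R$ is the demand of the original environment for the path $\eta e^{Rh(1-t/T)}$. As $h\to0$, this converges uniformly on $K$ to the zero interest demand. Fix a small $h$ and apply the Erlang clock of Step 6.
\end{proof}

We do not claim that the corridor is necessary when $R>0$.

\subsection{The safety loading and the comparison with full information}

\begin{corollary}\label{cor:fail}
Let $R\ge0$, and let $p=(\eta,\theta_I,\theta)$ satisfy $\eta e^{RT}<\bar\eta$, $k(p)\ne0$ and $0<d_p(0)<1$.
\begin{enumerate}
\item[(i)] For every $\theta'>\theta$ close enough to $\theta$, some finite-state chain has $D(\eta,\theta_I,\theta')>D(\eta,\theta_I,\theta)$.
\item[(ii)] For some finite-state chain, $D(p)$ is smaller than the share ceded under full information at every time.
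\end{enumerate}
\end{corollary}
\begin{proof}
The corridors near $p$ contain a common open interval around $d_p(0)$. This follows from Remark \ref{rem:room} if $k(p)<0$, and is trivial if $k(p)>0$. Apply Corollary \ref{cor:R} with values in that interval. For (ii), note that the full information share at time $t$ is $d_p(0)$ with $\eta$ replaced by $\eta_t\ge\eta$. This is at least $d_p(0)$: for both families of treaties, the first order condition makes the unconstrained retention level inversely proportional to $\eta_t$.
\end{proof}

\begin{remark}
Propositions 5.2--5.4 of Brachetta and Ceci (2020), in the numbering of arXiv:1910.05999, state that the optimal proportional retention increases with $\theta$, and that optimal proportional and excess-of-loss retentions do not exceed their full information counterparts. Corollary \ref{cor:fail}, applied to bounded claims, shows that these statements do not hold in general under the premia \eqref{eq:premia}, which are those of their Example 2.4. The proof of the first statement keeps the ratio $e^\Gamma$ fixed while $\theta$ varies. The other two rely on the inequality $\Gamma\ge0$, which can fail.
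\end{remark}

\subsection{The Poisson--gamma model}

Rare scenarios are not needed for the law of demand to fail. Let the intensity be constant in time and gamma distributed with shape $\alpha$ and rate $\zeta$. Then \eqref{eq:premia} are the usual credibility premia, with
\[
\hl_t=\frac{\alpha+N_{t-}}{\zeta+t}.
\]
This intensity is unbounded, so we verify optimality directly.

\begin{prop}
Consider proportional reinsurance with $R=0$. Fix $\eta$ and $\theta_I$. Suppose that at a loading $\theta_0>\theta_I$ we have $k=0$ and $x_0:=d(0)\in(0,1)$, and put $M_0=M(x_0)$. For $\theta_I<\theta\le\theta_0$, the optimal share is
\[
x_t^*=d_p\bigl(y(\tau_t)\bigr),\qquad\tau_t=\log\frac{\zeta+T}{\zeta+t},\qquad y'=H_p(y),\quad y(0)=0 .
\]
The left derivative of $D$ with respect to $\theta$ at $\theta_0$ has the sign of
\begin{equation}\label{eq:slope}
\frac{\eta\mu x_0}{M_0T}\int_0^T\Bigl[\Bigl(\frac{\zeta+T}{\zeta+t}\Bigr)^{M_0}-1\Bigr]dt-\frac1{1+\theta_0}.
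\end{equation}
In particular, it is positive when $T/\zeta$ is large enough.
\end{prop}
\begin{proof}
For $\theta\le\theta_0$ we have $k\le0$. Thus $y$ exists globally, with $y\le0$ and $-\kappa\le y'\le0$. The function $V(t,\omega)=\exp((\alpha+|\omega|)y(\tau_t))$ solves \eqref{eq:log} with $\Gamma_t=y(\tau_t)$. For any strategy,
\[
e^{-\eta X_T}=V(0,\emptyset)\,\mathcal Z_T\exp\int_0^T\hl_t\bigl[e^{\Gamma_t}M(x_t)-1-b(x_t)-H(\Gamma_t)\bigr]dt .
\]
Here $\mathcal Z$ is the stochastic exponential that multiplies the compensator of the marked claims by $e^{\Gamma_t+\eta g(z,x_t)}$. The resulting arrival intensity is at most $C(1+N_{t-})$, so there is no explosion and $\E[\mathcal Z_T]=1$. The bracket is nonnegative and vanishes exactly at $x^*_t$, which proves optimality. Since $\E[\hl_t]$ is constant, $D=T^{-1}\int_0^Tx_t^*dt$.

Near $(y,\theta)=(0,\theta_0)$ the minimizer is interior and solves $-M'(x)=\eta\mu(1+\theta)e^{-y}$. Hence $d_p(y)=\psi(y-\log(1+\theta))$ for a smooth $\psi$ with $\psi'>0$. At $(0,\theta_0)$ the envelope theorem gives $\partial_yH=M_0$ and $\partial_\theta H=\eta\mu x_0$. Since $y\equiv0$ at $\theta_0$, the variational equation gives
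\[
\partial_\theta y(\tau)=\frac{\eta\mu x_0}{M_0}\bigl(e^{M_0\tau}-1\bigr).
\]
Differentiating $D$ yields \eqref{eq:slope}. Finally, $M_0\ge1$, so the average of the bracket in \eqref{eq:slope} is at least $\log(1+T/\zeta)-1$.
\end{proof}

\begin{example}
Take $Z=1$, $\eta=1$, $\theta_I=2(1-\log2)$ and $\theta_0=1$. Then $k=0$, $x_0=1-\log2$ and $M_0=2$, and \eqref{eq:slope} equals $(x_0T/\zeta-1)/2$. Demand has positive left slope at $\theta_0$ exactly when $T/\zeta>1/(1-\log2)\approx3.26$.
\end{example}

\section{Conclusions}

When both expected value premia follow the filter, a hidden intensity leaves few restrictions on the demand of an insurer with exponential utility. With known claim size distribution and zero interest, demand is confined to a corridor where the business is worth writing, is fixed at break-even, and is free otherwise. On compact sets away from break-even, every continuous function compatible with these bounds can be approximated uniformly by a finite-state hidden Markov model. Comparative statics therefore need assumptions on the structure of the environment, and closeness of the loss process to some Cram\'er--Lundberg process is not enough. The exact corridor at positive interest rates, and uniform approximation across the break-even surface, remain open.

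\appendix
\section{Auxiliary proofs}

\begin{proof}[Proof of Lemma \ref{lem:H}]
The function $M$ is continuous in $(\eta,x)$ and strictly decreasing in $x$, with $M(1)=1$. It is also log-convex in $x$. For proportional treaties this is H\"older's inequality. For excess-of-loss treaties,
\[
dM=\eta e^{\eta u}\Prob[Z>u]\,du,\qquad \mu\,dx=-\Prob[Z>u]\,du .
\]
Hence $M'(x)/M(x)=-\eta\mu/\E[e^{-\eta(u-Z)^+}]$ on $(0,1)$, which is nondecreasing in $x$.

A strictly monotone log-convex function is strictly convex. The minimizer is therefore unique, and so it is continuous in $(p,y)$, as is $H$. The function $(x,y)\mapsto e^{y+\log M(x)}-1-b(x)$ is jointly convex and increasing in $y$, so $H$ is convex and increasing. The lower bound follows from $M\ge1$ and $1+b\le\kappa$. Since $d(y)$ minimizes $e^yM(x)+\eta\mu(1+\theta)x$, it tends to $0$ as $y\to-\infty$ and to $1$ as $y\to+\infty$.

Finally,
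\[
e^yM(d(y))\le H(y)+\kappa\le e^yM(0),\qquad -1-b(d(y))\le H(y)-e^y\le-1-b(1).
\]
Letting $y\to-\infty$ in the first pair of inequalities, we recover $\kappa$ and $M(0)=\E[e^{\eta Z}]$ from $H$. These determine $\eta$ and $\theta_I$. Letting $y\to+\infty$ in the second pair, we recover $b(1)$, and hence $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
It suffices to argue along a subsequence for which $\E|\lambda^r_s-\lambda_s|\to0$ for all $s$ outside a null set. Then $\rho^r_t(\omega)\to\rho_t(\omega)$ for every $t$ and every $\omega$ avoiding that set. If also $\rho_t(\omega)>0$ and $t$ is outside the set, then $\hl^r(t,\omega)\to\hl(t,\omega)$.

Since $\partial_t\rho_t(\omega)=-\rho_t(\omega\oplus t)$, formula \eqref{eq:rep} can be written as
\[
\rho_t(\omega)V(t,\omega)=\min_x\int(\rho_T\xi)(\omega\oplus\omega')\,e^{-\int_t^Tb(x_s)\hl_sds}\prod_{s\in\omega'}M(x_s)\,d\omega' .
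\]
Uniformly in $t$ and $x$, the integrands of the $r$-th problem and of the limit problem differ at $\bar\omega=\omega\oplus\omega'$ by at most
\[
\Delta_r(\bar\omega)=C^{1+|\bar\omega|}\Bigl[|\rho_T^r\xi_r-\rho_T\xi|+\mathbf 1_{\{\rho_T>0\}}\Bigl(\|M_r-M\|_\infty+\|b_r-b\|_\infty+\int_0^T|\hl^r_s-\hl_s|\,ds\Bigr)\Bigr].
\]
If $\rho_T(\bar\omega)>0$, then all initial segments of $\bar\omega$ have positive density. Thus $\Delta_r\to0$ a.e. The $\Delta_r$ are uniformly tame, so $\int(1+|\bar\omega|)\Delta_r\,d\bar\omega\to0$. Now
\begin{gather*}
|V_r(0,\emptyset)-V(0,\emptyset)|\le\int\Delta_r\,d\bar\omega,\qquad
\iint|\rho^rV_r-\rho V|(t,\omega)\,d\omega\,dt\le T\int\Delta_r\,d\bar\omega,\\
\iint|\rho^rV_r-\rho V|(t,\omega\oplus t)\,d\omega\,dt\le\int|\bar\omega|\,\Delta_r\,d\bar\omega .
\end{gather*}
On the set where $\rho_t(\omega\oplus t)>0$ we may divide by the convergent densities. This gives the stated convergence in measure, and hence that of $\Gamma_r$. The last assertion follows by dominated convergence from
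\[
\E[N_T]\,D(p)=\iint d_p(\Gamma(t,\omega))\,\rho_t(\omega\oplus t)\,d\omega\,dt. \qedhere
\]
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}

\item B\"auerle, N. and Leimcke, G. (2021). Robust optimal investment and reinsurance problems with learning. \emph{Scandinavian Actuarial Journal}, 2021(2):82--109.

\item Brachetta, M., Callegaro, G., Ceci, C., and Sgarra, C. (2024). Optimal reinsurance via BSDEs in a partially observable model with jump clusters. \emph{Finance and Stochastics}, 28:453--495.

\item Brachetta, M. and Ceci, C. (2019). Optimal proportional reinsurance and investment for stochastic factor models. \emph{Insurance: Mathematics and Economics}, 87:15--33.

\item Brachetta, M. and Ceci, C. (2020). A BSDE-based approach for the optimal reinsurance problem under partial information. \emph{Insurance: Mathematics and Economics}, 95:1--16. arXiv:1910.05999.

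\item Ceci, C. and Cretarola, A. (2024). Optimal reinsurance in a dynamic contagion model: comparing self-exciting and externally-exciting risks. arXiv:2404.11482.

\item Confortola, F., Fuhrman, M., and Jacod, J. (2016). Backward stochastic differential equation driven by a marked point process: an elementary approach with an application to optimal control. \emph{The Annals of Applied Probability}, 26:1743--1773.

\item Debreu, G. (1974). Excess demand functions. \emph{Journal of Mathematical Economics}, 1:15--21.

\item Hau, A. (2008). When is a coinsurance-type insurance policy inferior or even Giffen? \emph{Journal of Risk and Insurance}, 75:343--364.

\item Hoy, M. and Robson, A. J. (1981). Insurance as a Giffen good. \emph{Economics Letters}, 8:47--51.

\item Liang, X. and Young, V. R. (2023). Optimal proportional reinsurance to maximize an insurer's exponential utility under unobservable drift. \emph{Journal of Applied Probability}. doi:10.1017/jpr.2022.106.

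\item Liang, Z. and Bayraktar, E. (2014). Optimal reinsurance and investment with unobservable claim size and intensity. \emph{Insurance: Mathematics and Economics}, 55:156--166.

\item Mantel, R. R. (1974). On the characterization of aggregate excess demand. \emph{Journal of Economic Theory}, 7:348--353.

\item Sonnenschein, H. (1973). Do Walras' identity and continuity characterize the class of community excess demand functions? \emph{Journal of Economic Theory}, 6:345--354.

\item Weitzman, M. L. (2009). On modeling and interpreting the economics of catastrophic climate change. \emph{The Review of Economics and Statistics}, 91:1--19.

\end{list}

\end{document}
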